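\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Ell}{Ell}
\DeclareMathOperator{\Step}{Step}

\begin{document}
\title[The optimal superlinear rate of projection methods]{Correction vectors and the optimal superlinear rate for the set intersection and best approximation problems}
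\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many projections onto closed convex sets $C_1,\dots,C_m\subset\R^n$ are needed to get within $\epsilon$ of a point in their intersection, or of the projection of a given point onto it. Under linear regularity, and a sharpness condition for the second problem, the classical bound is $O(\ln(1/\epsilon))$. We show that the true order is $\sqrt{\ln(1/\epsilon)}$. Our algorithm projects the iterate plus a correction vector, as Dykstra's algorithm does, and then solves a small convex quadratically constrained program. Its error after $k$ projections is $O(e^{-ck^2})$ for arbitrary convex sets, and its complexity is polynomial in $m$, $n$ and the logarithm of the regularity constant. A matching lower bound holds for all algorithms, randomized or not, already in the plane. The supporting halfspace and quadratic programming (SHQP) strategy without correction vectors can need about $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ iterations. Finally, without sharpness no algorithm for the best approximation problem has a uniform superlinear rate.
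\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $C_1,\dots,C_m$ be closed convex sets in $\R^n$, where $n\ge2$, and let $F:\R^n\to\R$ be convex and $1$-Lipschitz. The problem studied here is
\begin{equation}\label{eq:P}
(P)\qquad\min\ F(x)\quad\mbox{s.t. }x\in C:=C_1\cap\cdots\cap C_m.
\end{equation}
The choice $F\equiv0$ gives the set intersection problem (SIP), and $F(x)=\|x-d\|$ gives the best approximation problem (BAP). We assume that the solution set $S$ is nonempty, and write $F^*$ for the optimal value.

An algorithm knows $F$, but learns about the sets only by asking for projections $P_{C_i}(z)$, with $i$ and $z$ of its choice. We count these projections, and all arithmetic is exact. Let
\[
\rho(x):=\max_i\dist(x,C_i).
\]
We work under the usual error bound, in the spirit of \cite{BB96,BF93}.

\begin{assumption}\label{ass}(Regularity) We are given $x_0\in\R^n$, $r_0>0$ and $\kappa\ge1$ such that $\dist(x_0,S)\le r_0$ and
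\begin{equation}\label{eq:R}
\dist(x,S)\le\kappa\max\{\rho(x),\,F(x)-F^*\}\quad\mbox{whenever }\|x-x_0\|\le8r_0.
\end{equation}
\end{assumption}

For the SIP, \eqref{eq:R} is linear regularity on a ball. For the BAP, it holds if in addition $d-P_C(d)$ is interior to the normal cone of $C$ at $P_C(d)$; see Proposition \ref{prop:sharp}. The goal is a point $x$ with $\dist(x,S)\le\epsilon r_0$. Throughout,
\[
L:=\ln(1/\epsilon)\ge1.
\]
We first review what is known about the dependence of the cost on $L$.

\subsection{Linear and sublinear rates}

The method of alternating projections converges linearly for a linearly regular SIP \cite{BB96}, so it needs $O(L)$ projections. The ellipsoid method \cite{NY83,GLS88} gives the same order for $(P)$. For convex minimization with a subgradient oracle in fixed dimension, the order $L$ is optimal \cite{NY83}. That lower bound assumes no error bound and does not allow projections.

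The standard method for the BAP is Dykstra's algorithm \cite{BD86}, which adds a correction vector to the iterate before each projection. It converges linearly for polyhedra \cite{DH94}, and linear or sublinear rates are known for cone reducible sets \cite{WP23}. Rates for Halpern iterations under H\"older error bounds were obtained recently in \cite{BGBS26}.

\subsection{Superlinear convergence and the SHQP strategy}

Each projection yields a supporting halfspace. The SHQP strategy stores these halfspaces and projects onto their intersection by quadratic programming. Following work on smooth convex inequalities \cite{GP98}, Pang \cite{Pan15} proved that this converges superlinearly for the SIP in $\R^n$, in a multistep sense, under a condition on the normal cones. That result is asymptotic, and gives no superlinear rate valid for a whole class of sets. Charisopoulos and Davis \cite{CD24} obtained doubly exponential local convergence for sharp problems that satisfy a H\"older-type semismoothness condition. General convex sets do not satisfy such a condition.

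In \cite{Pan16}, Pang combined the correction vectors of Dykstra's algorithm with quadratic programming, in order to carry the speed of the SHQP strategy over to the BAP. The rate proved there is $O(1/k)$. This leaves three questions. How fast can a projection method be on arbitrary convex sets? Do correction vectors add anything once quadratic programs are allowed? When is a superlinear rate possible for the BAP?

\subsection{Contributions of this paper}

The main result is that, under Assumption \ref{ass} and for fixed $m$, $n$ and $\kappa$, the worst case number of projections is
\[
\Theta\big(\sqrt{\ln(1/\epsilon)}\big).
\]
The upper bound is Theorem \ref{thm:main}. It uses no smoothness or algebraic structure of the sets, and its constants are polynomial in $m$, $n$ and $\ln\kappa$. We know of no earlier bound of order $o(L)$ for this class. The lower bound is Theorem \ref{thm:lower}. It holds for randomized algorithms in the plane with $\kappa=8$, using two sets for the BAP and three for the SIP.

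Proposition \ref{prop:shqp} shows that the SHQP strategy without corrections can need $(1-o(1))L/\ln L$ iterations on the same class. So suitable correction vectors give a nearly quadratic saving. Theorem \ref{thm:nonsharp} shows that Assumption \ref{ass} cannot be dropped: for the BAP with two linearly regular sets in $\R^3$, every algorithm needs $\Omega(L)$ projections.

Several ingredients have precedents. Splitting the space into sharp and flat directions is the idea of $\mathcal{VU}$-methods \cite{MS05}. Bounding the mistakes of a learner by the volume of an ellipsoid goes back to \cite{MT94}. Lower bounds through nested local modifications go back to \cite{NY83}. The order $L/\ln L$ is familiar from Newton's method in one variable \cite{Rad92} and from the chord algorithm \cite{DDY16}.

\subsection{Notation}

The closed unit ball is $\B$, and $\B(x,r)=x+r\B$. The unit coordinate vectors are $e_1,\dots,e_n$. For a closed convex set $D$, we write $P_D$ for the projection and $N_D(x)$ for the normal cone. An ellipsoid is always written as $\nu+A\B$ with $A$ symmetric positive definite. From here on, constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

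\section{Preliminaries: Sharpness and the ellipsoid method}

This section gives a sufficient condition for Assumption \ref{ass} and prepares two subroutines.

Recall that the sets are \emph{boundedly linearly regular} if on every bounded set there is a $\kappa'$ with $\dist(\cdot,C)\le\kappa'\rho(\cdot)$. This holds, for example, when their relative interiors have a common point \cite{BBL99}. The interiority condition below is the one used in \cite[Theorem 3.5]{Pan15} for locally conical sets.

\begin{prop}\label{prop:sharp}(Sharp BAP) Suppose the sets are boundedly linearly regular, $\bar x=P_C(d)$, and $d-\bar x\in\operatorname{int}N_C(\bar x)$. Then on every ball, the BAP satisfies the inequality in \eqref{eq:R} for some $\kappa$.
\end{prop}
\begin{proof}
If $F^*=0$, then $F(x)-F^*=\|x-\bar x\|$. Otherwise, take $\sigma>0$ with $\B(d-\bar x,\sigma)\subset N_C(\bar x)$. Every $c\in C$ satisfies $\langle\bar x-d,c-\bar x\rangle\ge\sigma\|c-\bar x\|$, so $F(c)-F^*\ge\sigma\|c-\bar x\|/F^*$. Taking $c=P_C(x)$ gives
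\[
\|x-\bar x\|\le\dist(x,C)+\tfrac{F^*}{\sigma}\big[F(x)-F^*+\dist(x,C)\big].\qedhere
\]
\end{proof}

\begin{lem}\label{lem:cut}(Shallow cuts) Given $E=\nu+A\B$ and $g\ne0$, one can compute an ellipsoid $\Cut(E,g)$ that contains
\[
\Big\{\mu\in E:\langle g,\mu-\nu\rangle\le\tfrac{1}{2n}\|Ag\|\Big\}
\]
and has volume at most $e^{-1/(8n)}\vol E$.
\end{lem}
\begin{proof}
For $-1/n\le a<1$, the smallest ellipsoid containing $\{\mu\in E:\langle g,\mu-\nu\rangle\le-a\|Ag\|\}$ is given by an explicit formula. Its volume is $\chi(a)\vol E$, where
\[
\chi(a)=\frac{n(1-a)}{n+1}\Big(\frac{n^2(1-a^2)}{n^2-1}\Big)^{(n-1)/2};
\]
see \cite{BGT81} or \cite[Chapter 3]{GLS88}. We have $\chi(-1/n)=1$ and $(\ln\chi)'(a)=-\frac{1+na}{1-a^2}\le-(1+na)$. Integrating up to $a=-1/(2n)$ gives the claim.
\end{proof}

\begin{lem}\label{lem:ell}(Ellipsoid subroutine) For $0<\delta\le r$, there is a procedure $\Ell(x,r,\delta)$ that uses at most $m(8n^2\ln(2r/\delta)+1)$ projections and has the following property. If $w\in\B(x,r)$ and $\rho(w)\le\delta$, then it returns a point $z\in\B(x,2r)$ with
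\[
\rho(z)\le2\delta\quad\mbox{and}\quad F(z)\le F(w)+\delta.
\]
\end{lem}
\begin{proof}
Start from $E=\B(x,2r)$, and replace $E$ by $\Cut(E,g)$ a total of $\lfloor8n^2\ln(2r/\delta)\rfloor+1$ times. The vector $g$ is chosen from the center $c$ of $E$ by the first rule that applies.
\begin{enumerate}
\item If $\|c-x\|>2r$, take $g=c-x$.
\item If $\rho(c)>2\delta$, take $g=c-P_{C_i}(c)$ for a farthest set $C_i$.
\item Otherwise record $c$ and take $g\in\partial F(c)$, stopping if $g=0$.
\end{enumerate}
Return the recorded point with the least value of $F$. Suppose no recorded point has $F(c)\le F(w)+\delta$. Then the procedure does not stop early, and in each case convexity gives $\langle g,z-c\rangle\le0$ for all $z\in\B(w,\delta)$. So every ellipsoid contains $\B(w,\delta)$, which contradicts the volume bound of Lemma \ref{lem:cut}.
\end{proof}

Since $F^*$ is unknown, we need a way to verify a candidate solution. Given $x'$ with $\rho(x')\le\delta$, compute $z=\Ell(x',4\kappa^2\delta,\delta)$. We say that $x'$ \emph{passes the test at tolerance $\delta$} if $F(z)\ge F(x')-2\kappa\delta$. The cost is $O(mn^2\ln(8\kappa^2))$ projections, whatever $\delta$ is. For the SIP the test is always passed, so it is skipped.

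\begin{lem}\label{lem:test}(Testing a candidate) Suppose $\rho(x')\le\delta$, and the inequality in \eqref{eq:R} holds on $\B(x',8\kappa^2\delta)$.
\begin{enumerate}
\item If $F(x')\le F^*$, then $x'$ passes the test.
\item If $x'$ passes the test, then $\dist(x',S)\le4\kappa^2\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Lemma \ref{lem:ell} with $w=x'$ shows that $z$ exists. If $F(z)<F^*$, then $\dist(z,S)\le2\kappa\delta$. So $F(z)\ge F^*-2\kappa\delta$ in all cases, and (1) follows.

For (2), let $s=4\kappa^2\delta$ and suppose $D:=\dist(x',S)>s$. As $D>\kappa\rho(x')$, we have $F(x')-F^*\ge D/\kappa$. By convexity, the point $w=x'+\frac sD(P_S(x')-x')$ satisfies $\rho(w)\le\delta$ and $F(w)\le F(x')-s/\kappa$. Hence $F(z)\le F(x')-4\kappa\delta+\delta$, and the test is not passed.
\end{proof}

\section{An algorithm with learned correction vectors}

We begin with the idea. Suppose that near a solution $\bar x$, the set $C_i$ is a wedge with ridge $\bar x+U$, where $U$ is a subspace. Let $y_i$ be a long vector deep in the relative interior of $N_{C_i}(\bar x)$. For $x$ near $\bar x$, the point $P_{C_i}(x+y_i)$ lies on the ridge, and a few such points have $\bar x$ in their convex hull. Replacing each $C_i$ by this hull gives a small problem with the same optimal value.

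A general convex set need not resemble a wedge to high accuracy at the current scale, and its normal cone is unknown. We therefore keep an ellipsoid $E_i$ that contains the unit normals still to be met, and take $y_i$ along its center. We will see that a step either gains a large factor in accuracy or reveals a cut for one of the ellipsoids. Finding that cut needs a more accurate solution, which we get from a less ambitious level of the same algorithm.

For the levels $j=0,1,2,\dots$, put
\begin{equation}\label{eq:param}
q_j=(16n\kappa)^{-2^j},\qquad\theta_j=3-2^{-j},\qquad\gamma_j=q_j^2,\qquad\alpha_j=\gamma_j^{2n+1}.
\end{equation}
Let $V=\{\pm3\sqrt n\,e_l:1\le l\le n\}$, so that $3\B\subset\conv V$.

\begin{algorithm}\label{alg}(The procedure $\Step_j$) The input is a pair $(x,r)$ with $\dist(x,S)\le r$, and the output is a new such pair. Each level $j\ge1$ has its own ellipsoids $E_i=\nu_i+A_i\B$ for $i=1,\dots,m$. They start as $\B$ and are kept from one call to the next. We write $\gamma=\gamma_j$ and $\alpha=\alpha_j$.

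\smallskip
01\quad If $j=0$, return $\big(\Ell(x,r,q_0r/(2\kappa)),\ q_0r\big)$.

02\quad For $i=1,\dots,m$

03\qquad Choose $R_i\in\{\gamma^{-1},\gamma^{-3},\dots,\gamma^{-(2n+1)}\}$ so that $R_iA_i$ has no eigenvalue

\hspace{1em}\qquad in $(\gamma,\gamma^{-1})$. Set $y_i:=rR_i\nu_i$.

04\qquad Set $p_{i,v}:=P_{C_i}(x+y_i+rv)$ for $v\in V$, and $Q_i:=\conv\{p_{i,v}:v\in V\}$.

05\quad End for

06\quad With $\delta:=q_jr/(4\kappa^2)$, solve
\begin{equation}\label{eq:QP}
\min\ F(x')\quad\mbox{s.t. }\|x'-x\|\le\theta_jr,\quad\dist(x',Q_i)\le\delta\mbox{ for all }i.
\end{equation}

07\quad If \eqref{eq:QP} is feasible and the minimizer $x'$ found passes the test at

\hspace{1em}\quad tolerance $\delta$, return $(x',q_jr)$.

08\quad Set $(\hat x,\hat r):=(x,r)$, and repeat $8(n+1)$ times: $(\hat x,\hat r):=\Step_{j-1}(\hat x,\hat r)$.

09\quad Look for $i$ and $v$ such that $u:=(p_{i,v}-\hat x)/r$ satisfies
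\begin{equation}\label{eq:mistake}
\langle u,\nu_i\rangle+\tfrac1{2n}\|A_iu\|>\alpha(\|u\|+1).
\end{equation}

10\quad If such a pair is found, set $E_i:=\Cut(E_i,u)$, and then repeat

\hspace{1em}\quad $E_i:=\Cut(E_i,\nu_i)$ as long as $\|\nu_i\|>1$.

11\quad Return $(\hat x,\hat r)$.
\end{algorithm}

The choice in line 3 is possible because each of the $n$ eigenvalues of $A_i$ rules out at most one of the $n+1$ candidates. A call that reaches line 8 is a \emph{failure}. A \emph{run} is a sequence of calls, at any levels, in which the first input is $(x_0,r_0)$ and each later input is the previous output.

\begin{rem}(Relation to Dykstra's algorithm and SHQP) Line 4 has the form of a simultaneous Dykstra step. The difference is that $y_i$ is not a dual iterate: its direction is learned, and its length is tied to the current error bound $r$. Each point $p_{i,v}$ gives a linear minorant of the support function of $C_i$, so \eqref{eq:QP} can be seen as an SHQP step for the dual problem. For the SIP and the BAP, it is a convex quadratically constrained program in $O(mn)$ variables. Solving it needs no projections onto the $C_i$.
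\end{rem}

The next two results record the invariants of a run. At a fixed level $j\ge1$, let
\begin{equation}\label{eq:G}
G_i:=\{\mu\in\B:\langle u,\mu\rangle\le\alpha_j(\|u\|+1)\mbox{ for every }u\mbox{ found so far in line 9 for }i\}.
\end{equation}

\begin{lem}\label{lem:ellipsoids}(The ellipsoids) At level $j\ge1$, we always have $\alpha_j\B\subset G_i\subset E_i$. Each $E_i$ is cut at most $8n^2\ln(1/\alpha_j)$ times. In particular, line 10 terminates, and $\|\nu_i\|\le1$ at the start of each call.
\end{lem}
\begin{proof}
The first inclusion is clear from \eqref{eq:G}. If \eqref{eq:mistake} holds, then $u\ne0$, and each $\mu$ in the updated $G_i$ satisfies $\langle u,\mu-\nu_i\rangle\le\frac1{2n}\|A_iu\|$. If $\|\nu_i\|>1$, then each $\mu\in\B$ satisfies $\langle\nu_i,\mu-\nu_i\rangle\le0$. So both kinds of cut preserve $G_i\subset E_i$. The count follows from Lemma \ref{lem:cut}, since $\vol E_i\ge\alpha_j^n\vol\B$.
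\end{proof}

\begin{prop}\label{prop:inv}(The iterates) Under Assumption \ref{ass}, the following hold in every run.
\begin{enumerate}
\item Every pair $(x,r)$ that occurs has $\dist(x,S)\le r$. Every later pair $(x^+,r^+)$ has $r^+\le r$ and $\|x^+-x\|\le4r$.
\item The output $(x^+,r^+)$ of $\Step_j(x,r)$ has $r^+\le q_jr$ and $\|x^+-x\|\le\theta_jr$.
\item In a failure at level $j$, we have $\hat r\le\alpha_j\gamma_jr$ and $\|\hat x-x\|+\hat r\le\theta_jr$.
\end{enumerate}
\end{prop}
\begin{proof}
New pairs are created only in lines 1 and 7, and we prove (1) by induction on their creation. Each creation moves the point by at most $3r$ and multiplies the radius by at most $q_0\le1/32$. This gives the bound $4r$. In particular, the current pair has $\B(x,4r)\subset\B(x_0,8r_0)$, so \eqref{eq:R} is available on $\B(x,4r)$.

In line 1, Lemma \ref{lem:ell} with $w=P_S(x)$ and \eqref{eq:R} show that the new point is within $q_0r$ of $S$. In line 7, we have $\rho(x')\le\delta$ because $Q_i\subset C_i$, and $\B(x',8\kappa^2\delta)\subset\B(x,4r)$. Lemma \ref{lem:test}(2) gives $\dist(x',S)\le q_jr$. This proves (1).

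We prove (2) and (3) by induction on $j$. Statement (2) is clear for returns in lines 1 and 7. In a failure,
\[
\hat r\le q_{j-1}^{8(n+1)}r=\gamma_j^{2n+2}r=\alpha_j\gamma_jr.
\]
The first call in line 8 moves the point by at most $\theta_{j-1}r$. By (1), the remaining calls move it by at most $4q_{j-1}r$ in total. Since $q_{j-1}\le32^{-j}$,
\[
\|\hat x-x\|+\hat r\le(\theta_{j-1}+5q_{j-1})r\le\theta_jr.
\]
This is (3), and it implies (2) for failures.
\end{proof}

\section{Convergence rate of the algorithm}

We show that every failure produces a cut. Failures are therefore rare, and the rate follows by counting calls.

\subsection{Every failure produces a cut}

The next lemma is the geometric core of the paper. It concerns one convex set at one scale.

\begin{lem}\label{lem:key}(Corrected projections surround the solution) Let $D\subset\R^n$ be closed and convex, $r>0$, $0<\gamma\le1/(15\sqrt n)$ and $\alpha=\gamma^{2n+1}$. Suppose that
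\[
\|x-\hat x\|\le3r\quad\mbox{and}\quad\dist(\hat x,D)\le\alpha\gamma r.
\]
Let $E=\nu+A\B$ satisfy $0\in E$ and $\|\nu\|\le1$. Let $R\in[\gamma^{-1},\alpha^{-1}]$ be such that $M:=RA$ has no eigenvalue in $(\gamma,\gamma^{-1})$. For $v\in V$, put
\[
z_v=x+rR\nu+rv,\quad p_v=P_D(z_v),\quad u_v=\frac{p_v-\hat x}r,\quad a_v=\frac{z_v-p_v}r,
\]
and suppose that
\begin{equation}\label{eq:nomistake}
\langle u_v,\nu\rangle+\tfrac1{2n}\|Au_v\|\le\alpha(\|u_v\|+1)\quad\mbox{for all }v\in V.
\end{equation}
Then the following hold.
\begin{enumerate}
\item $\|u_v\|\le9\sqrt n$ and $\|Mu_v\|\le34n^2$ for all $v\in V$.
\item If also $a_v/\|a_v\|\in E$ whenever $a_v\ne0$, then
\[
\dist\big(\hat x,\conv\{p_v:v\in V\}\big)\le36n^2\gamma r.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $w_v=(x-\hat x)/r+v$. Then $\|w_v\|\le6\sqrt n$ and
\begin{equation}\label{eq:split}
a_v=R\nu+w_v-u_v.
\end{equation}

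(1) We estimate $\langle a_v,u_v\rangle$ from both sides. Since $a_v\in N_D(p_v)$, we have $\langle a_v,p_v-P_D(\hat x)\rangle\ge0$. Therefore
\[
\langle a_v,u_v\rangle\ge-\alpha\gamma\|a_v\|\ge-\alpha\gamma(R+6\sqrt n+\|u_v\|)\ge-(1+\|u_v\|).
\]
On the other hand, \eqref{eq:split}, \eqref{eq:nomistake} and $R\alpha\le1$ give
\[
\langle a_v,u_v\rangle\le(\|u_v\|+1)-\tfrac1{2n}\|Mu_v\|+6\sqrt n\|u_v\|-\|u_v\|^2.
\]
Together these yield
\[
\|u_v\|^2+\tfrac1{2n}\|Mu_v\|\le(6\sqrt n+2)\|u_v\|+2.
\]
It follows that $\|u_v\|\le6\sqrt n+3\le9\sqrt n$ and $\frac1{2n}\|Mu_v\|\le(3\sqrt n+1)^2+2\le17n$.

(2) Since $0\in E$, we have $\|A^{-1}\nu\|\le1$ and $E\subset2A\B$. By (1), $\|a_v\|\le R+15\sqrt n\le2R$. Hence $\|A^{-1}a_v\|\le2\|a_v\|\le4R$, and \eqref{eq:split} gives
\[
\|M^{-1}(w_v-u_v)\|\le\tfrac1R\|A^{-1}a_v\|+\|A^{-1}\nu\|\le5.
\]
Because $(\hat x-x)/r\in3\B\subset\conv V$, there are convex weights $t_v$ with $\sum_vt_vw_v=0$. The vector $\bar u=\sum_vt_vu_v$ then satisfies
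\[
\|M\bar u\|\le34n^2\quad\mbox{and}\quad\|M^{-1}\bar u\|\le5.
\]
Every eigenvalue of $M$ is at least $\gamma^{-1}$ or at most $\gamma$. The component of $\bar u$ in the eigenspaces of the first kind has norm at most $34n^2\gamma$. The remaining component has norm at most $5\gamma$. So $\|\bar u\|\le36n^2\gamma$, and $\sum_vt_vp_v=\hat x+r\bar u$.
\end{proof}

\begin{prop}\label{prop:fail}(Number of failures) Under Assumption \ref{ass}, line 9 finds a pair in every failure. Consequently, a run of any length has at most $40mn^3\ln(1/q_j)$ failures at level $j$.
\end{prop}
\begin{proof}
Consider a failure at level $j$ with input $(x,r)$, and suppose that no pair satisfies \eqref{eq:mistake}. Line 8 involves only lower levels, so the ellipsoids in line 9 are those of line 3. Fix $i$. By Lemma \ref{lem:ellipsoids} and Proposition \ref{prop:inv}, Lemma \ref{lem:key} applies with $D=C_i$, $E=E_i$ and $R=R_i$.

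We check the extra hypothesis of Lemma \ref{lem:key}(2). Let $p=p_{i,v}$ and $\mu=a_v/\|a_v\|$, so that $\mu\in N_{C_i}(p)$. Each vector in the definition of $G_i$ has the form $u^\circ=(p^\circ-\hat x^\circ)/r^\circ$. Here $p^\circ\in C_i$, and $r^\circ$ and $(\hat x^\circ,\hat r^\circ)$ are the input radius and the output of an earlier failure at level $j$. That call ended before the present one began. So Proposition \ref{prop:inv} gives
\[
r\le\hat r^\circ\le\alpha\gamma r^\circ\quad\mbox{and}\quad\|\hat x-\hat x^\circ\|\le4\hat r^\circ.
\]
By Lemma \ref{lem:key}(1), $\|p-\hat x^\circ\|\le(9\sqrt n+4)\alpha\gamma r^\circ\le\alpha r^\circ$. Since $\langle\mu,p^\circ-p\rangle\le0$,
\[
\langle\mu,u^\circ\rangle\le\langle\mu,p-\hat x^\circ\rangle/r^\circ\le\alpha.
\]
Thus $\mu\in G_i\subset E_i$, as needed.

Let $\bar x=P_S(\hat x)$. By Lemma \ref{lem:key}(2), and because $q_j\le1/(256n^2\kappa^2)$ for $j\ge1$,
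\[
\dist(\bar x,Q_i)\le\hat r+36n^2\gamma r\le40n^2q_j^2r\le\delta\quad\mbox{for all }i.
\]
Proposition \ref{prop:inv}(3) gives $\|\bar x-x\|\le\theta_jr$. So $\bar x$ is feasible for \eqref{eq:QP}, and the minimizer $x'$ has $F(x')\le F^*$. By Lemma \ref{lem:test}(1), $x'$ passes the test. This contradicts the call being a failure.

Each failure therefore cuts one of $m$ ellipsoids. By Lemma \ref{lem:ellipsoids}, there are at most
\[
8mn^2\ln(1/\alpha_j)=8mn^2(4n+2)\ln(1/q_j)\le40mn^3\ln(1/q_j)
\]
failures at level $j$.
\end{proof}

\subsection{Counting projections}

A call at level $j$ gains about $2^j$ digits, and that level fails about $2^j$ times in all. Balancing $L/2^j$ against $2^j$ gives the square root.

\begin{thm}\label{thm:main}(Uniform superlinear rate) Suppose Assumption \ref{ass} holds, and let $\lambda=\ln(16n\kappa)$.
\begin{enumerate}
\item Let $J\ge1$ be the least integer with $2^J\lambda\ge\sqrt L/(\sqrt m\,n^2)$. Start from $(x_0,r_0)$ and call $\Step_J$ until $r\le\epsilon r_0$. The final point has $\dist(x,S)\le\epsilon r_0$, and the number of projections is
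\[
O\big(m^{3/2}n^4\lambda\sqrt L+m^2n^6\lambda^2\big).
\]
For the SIP, the number of projections is
\[
O\big(m^{3/2}n^3\sqrt L+m^2n^6\lambda^2\big).
\]
\item For $J=1,2,\dots$ in turn, call $\Step_J$ exactly $2^J$ times. Let $x^{(k)}$ be the current point after $k$ projections. Then there is an $\bar x\in S$ such that
\[
\|x^{(k)}-\bar x\|\le c_1r_0\,e^{-c_2k^2}\quad\mbox{for all }k,
\]
where $c_1,c_2>0$ depend only on $m$, $n$ and $\kappa$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) The accuracy follows from Proposition \ref{prop:inv}(1). Since $\ln(1/q_j)=2^j\lambda$, there are at most $L/(2^J\lambda)+1$ calls at level $J$. For $1\le j\le J$, every call at level $j-1$ comes from a failure at level $j$. By Proposition \ref{prop:fail}, there are at most
\begin{equation}\label{eq:calls}
8(n+1)\cdot40mn^32^j\lambda\le480mn^42^j\lambda
\end{equation}
such calls. The choice of $J$ gives $2^J\lambda\le2\lambda+2\sqrt L/(\sqrt m\,n^2)$. So the number of calls at positive levels is at most
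\[
\frac L{2^J\lambda}+1+960mn^42^J\lambda=O\big(\sqrt m\,n^2\sqrt L+mn^4\lambda\big).
\]
Apart from its recursive calls, each uses $2mn$ projections in line 4 and $O(mn^2\lambda)$ in the test. The test is skipped for the SIP. At level $0$, there are $O(mn^4\lambda)$ calls by \eqref{eq:calls}, and each uses $O(mn^2\lambda)$ projections by Lemma \ref{lem:ell}. Adding up gives both bounds.

(2) The bound \eqref{eq:calls} on recursive calls holds for any run. Hence the stages $1,\dots,J$ use at most $c2^J$ projections, where $c$ depends only on $m$, $n$ and $\kappa$. After stage $J$, the radius is at most $q_J^{2^J}r_0=e^{-\lambda4^J}r_0$. By Proposition \ref{prop:inv}(1), the points converge to some $\bar x\in S$, and every pair $(x,r)$ has $\|x-\bar x\|\le4r$. If $J\ge1$ is the last stage completed after $k$ projections, then $k\le c2^{J+1}$, and the estimate follows. The values $k\le2c$ are absorbed into $c_1$.
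\end{proof}

\begin{rem}(Unknown $\kappa$) Assumption \ref{ass} remains true when $\kappa$ is increased. For the SIP, one can therefore run the algorithm with $\ln\kappa=L^{1/4}$. For each linearly regular instance, this is valid for all small $\epsilon$, and the cost is still of order $\sqrt L$.
\end{rem}

\section{Lower bounds}

In this section we show that the order $\sqrt L$ is optimal, that the SHQP strategy without corrections does not attain it, and that it is lost without Assumption \ref{ass}.

\subsection{Hiding a sequence of signs}

Two of the bounds use the following argument.

\begin{lem}\label{lem:signs}(Hidden signs) Consider instances of $(P)$ with a common $F$, indexed by $b=(b_0,b_1,\dots)\in\{-1,1\}^{\mathbb N}$, each with a unique solution $\bar x(b)$. Let $\Delta_0\ge\Delta_1\ge\cdots>0$, and suppose the following.
\begin{enumerate}
\item For all $t$, all $b_0,\dots,b_{t-1}$ and every query $(i,z)$, there is a value of $b_t$ for which $P_{C_i}(z)$ does not depend on $b_{t+1},b_{t+2},\dots$.
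\item If $b$ and $b'$ first differ at index $t$, then $\|\bar x(b)-\bar x(b')\|\ge\Delta_t$.
\end{enumerate}
Then for every randomized algorithm using at most $k\ge1$ projections, there is an instance on which its error is at least $\Delta_{6k}/2$ with probability at least $1/3$.
\end{lem}
\begin{proof}
Draw the signs independently and uniformly. By averaging, it is enough to treat a deterministic algorithm. At each query, reveal new signs one at a time until a sign takes the value given by (1). The answer is then determined by the revealed signs. The expected number of signs revealed per query is $2$. So the total number $T$ satisfies $T\le6k$ with probability at least $2/3$.

The output is determined by $b_0,\dots,b_{T-1}$, and given these, $b_T$ is uniform. By (2), the output can be at distance less than $\Delta_T/2$ from the solution for at most one value of $b_T$.
\end{proof}

\subsection{Optimality of the rate}

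\begin{thm}\label{thm:lower}(Lower bound under regularity) Let $n=2$, $x_0=0$, $r_0=1$ and $\kappa=8$. For every randomized algorithm using at most $k\ge1$ projections, there is a BAP with two sets that satisfies Assumption \ref{ass} and on which the output $x$ has
\[
\dist(x,S)\ge10^{-55k^2}
\]
with probability at least $1/3$. The same holds for the SIP with three sets. Hence both problems need $\Omega(\sqrt L)$ projections.
\end{thm}
\begin{proof}
We write points as $(w,y)$.

\emph{Step 1: The sets.} Let $\omega_t=100^{-t}$, $\ell_0=1$, $\beta_t=\omega_t\ell_t$ and $\ell_{t+1}=\beta_t/100$. Then $\beta_t=10^{-t(t+3)}$. Given $b$, put $c_0=0$, $s_0=2$ and
\[
c_{t+1}=c_t+b_t\beta_t/4,\qquad s_{t+1}=s_t+b_t\omega_t/4.
\]
Define the convex functions
\[
g_t(w)=c_t+s_tw+\omega_t(|w|-\ell_t),\qquad h_t=\max_{t'\le t}g_{t'},\qquad h=\sup_tg_t.
\]
Note that $h_t$ depends only on $b_0,\dots,b_{t-1}$. Summing geometric series gives
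\begin{equation}\label{eq:tails}
|c_{t'}-c_t|\le\beta_t/3\quad\mbox{and}\quad|s_{t'}-s_t|+\omega_{t'}\le\omega_t/3\qquad\mbox{for }t'>t.
\end{equation}
So all slopes lie in $[1,3]$, and $h(0)=c_\infty:=\lim_tc_t$. Let $D_b=\epi h$, and set
\[
C_1=\{w=0\},\qquad C_2=D_b,\qquad C_3=-D_{-b}.
\]
The BAP uses $C_1$, $C_2$ and $d=(0,-1)$, and the SIP uses all three sets. Replacing $b$ by $-b$ changes the sign of $c_\infty$. So both problems have the unique solution $\bar x(b)=(0,c_\infty)$, whose norm is at most $1/3$.

\emph{Step 2: Regularity.} Let $x=(w,y)$. Then $|w|\le\rho(x)$. The function $h(w)-y$ is $\sqrt{10}$-Lipschitz and nonpositive on $C_2$, so
\[
c_\infty-y\le3|w|+h(w)-y\le(3+\sqrt{10})\rho(x).
\]
For the SIP, the set $C_3$ gives the same bound on $y-c_\infty$. For the BAP, $y-c_\infty\le F(x)-F^*$. As $4+\sqrt{10}<8$, the inequality in \eqref{eq:R} holds everywhere.

\emph{Step 3: Queries that see later signs.} We claim that
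\begin{equation}\label{eq:local}
h(w)=h_t(w)\mbox{ if }|w|\ge2\ell_t,\qquad h_t(w)=g_t(w)\mbox{ if }|w|\le2\ell_t.
\end{equation}
Indeed, for $t'>t$ and $|w|\ge2\ell_t$, \eqref{eq:tails} gives $g_t(w)-g_{t'}(w)\ge\frac23\omega_t|w|-\frac43\beta_t\ge0$. For $t'<t$ and $|w|\le2\ell_t$, it gives
\[
g_t(w)-g_{t'}(w)\ge\tfrac23\beta_{t'}-\beta_t-\tfrac83\omega_{t'}\ell_t>0,
\]
since $\beta_t\le\omega_{t'}\ell_t\le\beta_{t'}/100$. Now define
\[
Z_t=\{(w+\tau s,\,y-\tau):|w|\le2\ell_t,\ |y-c_t|\le7\ell_t,\ |s-s_t|\le\omega_t,\ \tau\ge0\}.
\]
Let $p=(w,y)$ be the projection of a point $z$ onto $\epi h_t$, which contains $D_b$. If $p\in D_b$, then $p=P_{D_b}(z)$. Otherwise $h_t(w)\le y<h(w)$. By \eqref{eq:local}, $|w|<2\ell_t$ and $h_t=g_t$ near $w$. The slope bounds and \eqref{eq:tails} give $|y-c_t|\le7\ell_t$. Also $z-p=\tau(s,-1)$ for some $\tau\ge0$ and $s\in\partial g_t(w)$, so $z\in Z_t$. We have shown that
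\begin{equation}\label{eq:blind}
P_{D_b}(z)=P_{\epi h_t}(z)\quad\mbox{for all }z\notin Z_t.
\end{equation}

\emph{Step 4: The two choices of $b_t$ give disjoint sets $Z_{t+1}$.} Fix $b_0,\dots,b_{t-1}$. Suppose a point lies in both versions of $Z_{t+1}$, with parameters $(w_\pm,y_\pm,s_\pm,\tau_\pm)$ for $b_t=\pm1$. Then $s_+\ge s_-\ge1$. Comparing second coordinates gives
\[
\tau_+-\tau_-=y_+-y_-\ge\beta_t/2-14\ell_{t+1}=36\ell_{t+1}.
\]
Comparing first coordinates then gives the contradiction
\[
4\ell_{t+1}\ge w_--w_+=\tau_+s_+-\tau_-s_-\ge36\ell_{t+1}.
\]

By \eqref{eq:blind} and Step 4, condition (1) of Lemma \ref{lem:signs} holds for queries to $C_2$. It holds for $C_3$ by symmetry, and trivially for $C_1$. By \eqref{eq:tails}, condition (2) holds with $\Delta_t=\beta_t/3\le\beta_t/2-2\beta_{t+1}/3$. Finally, $\Delta_{6k}/2=10^{-6k(6k+3)}/6\ge10^{-55k^2}$.
\end{proof}

\subsection{The SHQP strategy without correction vectors}

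In the SHQP algorithms of \cite{Pan15}, the current iterate is projected onto every set, and the resulting supporting halfspaces are stored. The next iterate is the projection onto their intersection, either of $d$ (for the BAP) or of the current iterate (for the SIP). We allow all halfspaces to be kept.

\begin{prop}\label{prop:shqp}(SHQP without corrections) For each $\epsilon\le1/e$, there are two sets in $\R^2$ for which both the SIP and a BAP satisfy Assumption \ref{ass} with $x_0=d$, $r_0=1$ and $\kappa=8$, and on which both SHQP algorithms need at least
\[
\frac{L-\ln2}{\ln(1+3L)}
\]
iterations to come within $\epsilon$ of $S$.
\end{prop}
\begin{proof}
Let $\phi(s)=e^{-L(s-1)}-\epsilon$ on $[1,2]$, let $d=(0,-1)$, and put
\[
C_1=\{w=0\},\qquad C_2=\{(w,y):y\ge sw-\phi(s)\mbox{ for all }s\in[1,2]\}.
\]
Then $C=\{0\}\times[0,\infty)$, and regularity follows as in Step 2 above.

Let $0<\delta\le1$. Projecting $(0,-\delta)$ onto $C_2$ generates the halfspace farthest from this point among those containing $C_2$. Since $\phi$ is convex, this is $\{y\ge sw-\delta'\}$, where $s$ maximizes $(\delta-\phi(s))/\sqrt{1+s^2}$ on $[1,2]$ and $\delta'=\phi(s)<\delta$. If $s>1$, the derivative of this ratio at $s$ is nonnegative, so
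\[
L(\delta'+\epsilon)=-\phi'(s)\ge\frac s{1+s^2}(\delta-\delta')\ge\tfrac25(\delta-\delta').
\]
If $s=1$, the outer inequality is trivial. In both cases,
\begin{equation}\label{eq:newton}
\delta'+\epsilon\ge(\delta+\epsilon)/(1+3L).
\end{equation}

Let $\delta_0=1$, and obtain $\delta_{k+1}$ from $\delta_k$ in this way. Both algorithms have $x_1=P_{C_2}(d)$, which satisfies $w<0$ and $y<-\delta_1$. The next iteration adds the halfspace $\{w\ge0\}$. From then on, once $k$ halfspaces of $C_2$ are stored, the polyhedron lies in $\{w\ge0,\ y\ge-\delta_k\}$ and contains $(0,-\delta_k)$. By induction, $x_{k+1}=(0,-\delta_k)$ for $k\ge1$. Hence $\dist(x_k,S)\ge\delta_k\ge(1+3L)^{-k}-\epsilon$ by \eqref{eq:newton}, and the claim follows.
\end{proof}

\subsection{The BAP without sharpness}

Linear regularity alone does not give a superlinear rate for the BAP. The proof of the next result follows the pattern of Theorem \ref{thm:lower} and is given in Appendix \ref{app}.

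\begin{thm}\label{thm:nonsharp}(No superlinear rate without sharpness) There are a constant $c>0$, a point $d\in\R^3$, a plane $C_1$, and a family of closed convex sets $C_2$, all containing one fixed ball centered in $C_1$, with the following property. For every randomized algorithm using at most $k\ge1$ projections, there is a member of the family on which the output $x$ has
\[
\|x-P_{C_1\cap C_2}(d)\|\ge e^{-ck}
\]
with probability at least $1/3$. The same bound on $\dist(x,S)$ holds for the SIP with the three sets $C_1$, $C_2$ and $\B(d,1)$.
\end{thm}

\section{Conclusion}

Under the usual error bound, the best uniform rate of a projection method on arbitrary convex sets in $\R^n$ is $e^{-\Theta(k^2)}$. It is attained by combining correction vectors with small convex quadratic subproblems, and it is not attained by the SHQP strategy alone. For the BAP without sharpness, no uniform superlinear rate exists.

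These are results on the number of projections. The constants in Theorem \ref{thm:main} are large, and we make no claim about practical performance. The optimal dependence on $m$, $n$ and $\kappa$ remains open.

\appendix

\section{Proof of Theorem \ref{thm:nonsharp}}\label{app}

We write points as $(w,y)$ with $w=(w_1,w_2)\in\R^2$. Let $d=(0,0,-1)$ and $C_1=\{w_2=0\}$.

\emph{Step 1: The sets.} For $|c|\le1/10$, let $\psi(c)=\sqrt{1-c^2}-1$. Then $|\psi'|\le1/9$ and $1\le|\psi''|\le2$. Put $\sigma(c)=(\psi'(c),-\psi'(c))$ and
\[
H_c(w)=\psi(c)+\langle\sigma(c),w-ce_1\rangle+\tfrac12\|w-ce_1\|^2.
\]
The difference $H_{c'}-H_c$ is affine. Its gradient has norm at most $4|c'-c|$, and its absolute value at $ce_1$ is at most $2|c'-c|^2$.

Fix a smooth $\zeta:\R^2\to[0,1]$ that equals $1$ on $\frac12\B$ and has compact support in the interior of $\B$. Let $\eta\in(0,1/10]$ be a constant to be chosen. Given $b$, define $\ell_t=\eta^{2t}/10$, $c_0=0$, $c_{t+1}=c_t+b_t\eta\ell_t$ and $B_t=\B(c_te_1,\ell_t)$. Let $h_0=H_0$ and
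\[
h_{t+1}(w)=h_t(w)+\zeta\Big(\frac{w-c_te_1}{\ell_t}\Big)\big[H_{c_{t+1}}(w)-H_{c_t}(w)\big].
\]
By induction, $h_t=H_{c_t}$ on a neighborhood of $B_t$. The added term is supported inside $B_t$, is at most $6\eta\ell_t^2$ in absolute value, and has a Hessian of norm $O(\eta)$. Choose $\eta$ so that this norm is at most $1/2$. Then every $h_t$ is convex.

The $h_t$ converge uniformly to a convex function $h$. We have $h=h_t$ outside $B_t$, and $|h-h_t|\le7\eta\ell_t^2$. On $B_t$, both $h$ and $h_t$ are within $\ell_t$ of $\psi(c_t)$. Let $C_2=\epi h$. Since $h(w)\le\frac12\|w\|^2+1$, the set $C_2$ contains $\B((0,0,3),1)$.

\emph{Step 2: The solution.} Let $c_\infty=\lim_tc_t$. Passing to the limit in the tangent planes of $h_t$ at $c_te_1$ gives
\[
h(w)\ge\psi(c_\infty)+\langle\sigma(c_\infty),w-c_\infty e_1\rangle,
\]
with equality at $w=c_\infty e_1$. Let $\bar x(b)=(c_\infty,0,\psi(c_\infty))$. Within the plane $C_1$, the set $C_1\cap C_2$ contains $\bar x(b)$ and lies above the tangent line at $\bar x(b)$ to the unit circle around $d$. So $\bar x(b)$ is the unique solution of both problems. Condition (2) of Lemma \ref{lem:signs} holds with $\Delta_t=\eta\ell_t$.

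\emph{Step 3: Queries that see later signs.} Let $p=(w,y)$ be the projection of $z=(z_1,z_2,z_3)$ onto $\epi h_t$. If $w\notin B_t$ or $y>\psi(c_t)+\ell_t$, then $\epi h$ and $\epi h_t$ coincide near $p$, so $p=P_{C_2}(z)$. Otherwise $z=(w+\tau s,\,y-\tau)$ for some $\tau\ge0$, where
\[
\|w-c_te_1\|\le\ell_t,\qquad|y-\psi(c_t)|\le\ell_t,\qquad\|s-\sigma(c_t)\|\le\ell_t.
\]
In that case,
\begin{equation}\label{eq:three}
\begin{aligned}
|z_1+z_2-c_t|&\le2(1+\tau)\ell_t,\\
|z_2+\tau\psi'(c_t)|&\le(1+\tau)\ell_t,\\
|z_3+\tau-\psi(c_t)|&\le\ell_t.
\end{aligned}
\end{equation}

\emph{Step 4: No query satisfies \eqref{eq:three} for both signs.} Fix $b_0,\dots,b_{t-1}$. Suppose $z$ satisfies \eqref{eq:three} at index $t+1$ for both $b_t=\pm1$, with parameters $c_\pm$ and $\tau_\pm$. Let $\ell=\ell_{t+1}$, $\tau=\max\{\tau_+,\tau_-\}$ and $\Delta=c_+-c_-=2\ell/\eta\ge20\ell$.

The first line of \eqref{eq:three} gives $\Delta\le4(1+\tau)\ell$. The third gives $|\tau_+-\tau_-|\le\Delta/9+2\ell\le\Delta$. The second then gives
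\[
\tau\Delta\le\tau|\psi'(c_+)-\psi'(c_-)|\le2(1+\tau)\ell+\Delta/9.
\]
Adding the first and last estimates, we get $(\frac89+\tau)\Delta\le6(1+\tau)\ell$. So $\Delta\le7\ell$, a contradiction.

Thus condition (1) of Lemma \ref{lem:signs} holds for $C_2$. It is trivial for the other sets, which do not depend on $b$. The lemma gives an error of at least $\eta^{12k+1}/20$ with probability at least $1/3$, which proves the theorem. \qed

\end{document}
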